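# How Parallel Can Greed Be? Sharp Thresholds for GRock on Gaussian LASSO Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, for several Gaussian data models, how many coordinates the parallel greedy method GRock can update at once. Let the matrix be $m\times n$, the LASSO penalty be $\lambda$, and the number of simultaneous updates be $P$. We assume $P\to\infty$, $n/P\to\infty$, $2P\log(n/P)/m\to\alpha$ and $\lambda\sqrt P\to\bar\lambda$. The known convergence condition $\rho_P<2$ fails once $\alpha>1-\log2$, and some right-hand sides then cause divergence. Sparse signals have a different threshold. Take $\bar\lambda>0$, vanishing noise, and a unit-norm signal with $o(P)$ nonzeros in distinct blocks. With high probability, GRock converges if $2\bar\lambda>3\sqrt\alpha-\sqrt{\alpha+4}$ and diverges under the reverse inequality. With $s\sim\sigma P$ nonzeros of equal magnitude, $\sigma<1/3$, and small $\bar\lambda>0$, the transition is at $P-s\sim m/(4\log(n/P))$. For a right-hand side independent of the matrix and $\bar\lambda=0$, the residual contracts over any fixed number of iterations if $\alpha<1$ and diverges if $\alpha>1$.**

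***Keywords*—sparse optimization, LASSO, GRock, block spectral radius, phase transition**

## I. Introduction

Large sparse optimization problems are often split over many processors, each of which updates a few variables. Simultaneous updates interfere with one another, so there is a limit to how many can be made. GRock, due to Peng, Yan and Yin [1], makes $P$ greedy updates per iteration and converges when a block spectral radius $\rho_P$ is less than 2. This quantity is a maximum over every set of columns that the method could select, whereas a run visits few of those sets. We ask at which $P$ the method actually breaks down on Gaussian data, the kind used in the scalability tests of [1].

The answer depends on the right-hand side. For a sparse signal, the danger comes from the spare updates, those left over after the support is covered. The greedy rule spends them on columns that are weakly but consistently aligned with the signal. These columns act as one long column, and the rule keeps returning to them. This reduces GRock to a two-dimensional recursion, which we solve exactly in the limit described in Section II. Two deterministic lemmas then extend the conclusion from finitely many iterations to the entire run.

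The closest earlier results are sufficient conditions. Scherrer, Halappanavar, Tewari and Haglin [2] introduced the variant that updates every block and noted that it might diverge with too many threads. The condition $\rho_P<2$ comes from [3] and [1]. For random selection, Bradley, Kyrola, Bickson and Guestrin [4] allow $P$ of order $n/\rho(A^TA)$, which is of order $m$ in our setting. Our divergence results show that greedy selection loses a factor $\log(n/P)$ against this. Tight worst-case limits for asynchronous random selection are given in [5]. Recent experiments [6] find a stability boundary for adaptive asynchronous Kaczmarz methods.

Another line of work studies Gaussian matrices themselves. Union bounds on sparse eigenvalues appear in [7], [8], and exact asymptotics for very slowly growing sparsity appear in [9]. Our use of Gaussian conditioning to follow an iteration is borrowed from state evolution [10]. That theorem treats fixed $m/n$ and Lipschitz updates. Here $m/n\to0$ and the selection is discontinuous, so we use a counting argument that covers all nearly greedy selections at once.

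## II. Problem formulation and data models

We consider
$$\min_{x\in\mathbb R^n}\ F(x)=\lambda\|x\|_1+\tfrac12\|Ax-b\|^2 ,$$
with the coordinates divided into $N\ge P$ blocks. A set of $P$ coordinates from distinct blocks is *admissible*. We write $y_S$ for $y$ with its entries outside $S$ set to zero, and $A_S$ for the columns in $S$. Taking maxima over admissible sets, define
$$\|y\|_*=\max_S\|y_S\|,\qquad \rho_P=\max_S\|A_S\|^2 .$$
Let $\operatorname{shrink}(t,\lambda)=\operatorname{sign}(t)(|t|-\lambda)_+$, applied entrywise.

**Algorithm 1** GRock for LASSO [1]

1. Set $x^0=0$ and repeat the following for $k=0,1,\dots$
2. $r^k\leftarrow b-Ax^k$ and $d^k\leftarrow\operatorname{shrink}(x^k+A^Tr^k,\lambda)-x^k$.
3. Choose an admissible $S_k$ with $\|d^k_{S_k}\|=\|d^k\|_*$.
4. $x^{k+1}\leftarrow x^k+d^k_{S_k}$.

GRock *converges* if $F(x^k)\to\min F$. It *diverges* if $\|r^k\|$ grows at least geometrically from some iteration on.

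In the Gaussian model, $A$ has independent $\mathcal N(0,1/m)$ entries, the blocks have equal size, and
$$P\to\infty,\quad L:=\frac nP\to\infty,\quad \frac{2P\log L}{m}\to\alpha\in(0,\infty),\quad\lambda\sqrt P\to\bar\lambda\in[0,\infty). \tag{1}$$
Fix a noise level $\epsilon_n\to0$. We consider three scenarios.

a. *Very sparse signal:* $\|b-Ax^\natural\|\le\epsilon_n$, where $x^\natural$ is a unit vector with at most $s=o(P)$ nonzeros, lying in distinct blocks. The signal may depend on $A$.

b. *Proportionally sparse signal:* $\|b-Ax^\natural\|\le\epsilon_n$, where $x^\natural$ is fixed in advance and has $s$ nonzeros $\pm s^{-1/2}$ in distinct blocks, with $s/P\to\sigma\in(0,1/3)$.

c. *No signal:* $b$ is a unit vector fixed in advance, and $s=0$.

In scenarios a and c, put $\sigma=0$. In all scenarios, put
$$P'=P-s,\qquad\gamma=(1-\sigma)\alpha,\qquad\lambda_0=\bar\lambda\sqrt\sigma,\qquad\lambda_1=\bar\lambda\sqrt{1-\sigma}.$$
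*With high probability* (w.h.p.) means with probability tending to 1, simultaneously for all permitted $x^\natural$, $b$ and ways of breaking ties.

The distinct-block assumption is vacuous when $N=n$. In scenario a it is also unnecessary if the signal is fixed and the blocks are drawn at random. A given nonzero then shares its block with probability at most $s/N$, so the colliding entries have norm $o(1)$ and can be counted as noise.

## III. Arbitrary matrices: escape and capture

This section gives two tests that decide the outcome of a run from a single iterate. All proofs are in the supplementary material.

### A. Escape

For $r\ne0$, let $Q(r)=\|A^Tr\|_*^2/\|r\|^2$. Its maximum is $\rho_P$.

**Lemma III.1.** *Let $\kappa>2$ and $\bar\rho\ge\rho_P$. There is $C=C(\kappa,\bar\rho)$ such that GRock diverges if, for some $k$, we have $Q(r^k)\ge\kappa$ and $\|r^k\|>C\lambda\sqrt P$.*

It follows that the condition of [1] is sharp for each individual matrix.

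**Theorem III.2.** *If $\rho_P>2$, then for every $\lambda\ge0$ GRock diverges on a nonempty open set of vectors $b$. If $\rho_P<2$ and $\lambda>0$, it converges for every $b$, as in [1].*

### B. Capture

When $\rho_P>2$, convergence needs a different argument. Near a sparse solution, most updates only erase small entries, and the $\ell_1$ term pays for their interference.

Given a set $T$ and an integer $p\ge1$, call $J$ *small* if $|J\setminus T|\le p$.

**Lemma III.3.** *Let $\lambda>0$, $\bar\rho\ge\max(\rho_P,1)$ and $\varepsilon=\frac1{40}\lambda\sqrt{p/\bar\rho}$. Let $\hat x$ be supported in $T$, and let $\nu\in\partial\|\hat x\|_1$ satisfy $|\nu_i|\le\frac12$ off $T$. Suppose that for every small $J$ the eigenvalues of $A_J^TA_J$ lie in $[\frac12,\frac32]$ and*
$$\|(A^T(b-A\hat x)-\lambda\nu)_J\|\le\varepsilon .$$
*If $F(x^k)\le F(\hat x)+\varepsilon^2$ for some $k$, then GRock converges.*

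## IV. Gaussian matrices: sharp thresholds

We assume (1) throughout this section.

### A. The worst right-hand side

As a baseline, we locate the point where $\rho_P$ crosses 2. The upper bound below is the usual union bound [7], [8].

**Lemma IV.1.** *In probability, $\rho_P\to\varphi$, where $\varphi>1$ solves $\varphi-1-\log\varphi=\alpha$.*

By Theorem III.2, the worst-case threshold is therefore $\alpha=1-\log2\approx0.307$.

### B. Sparse signals

Call a vector *flat* if it has exactly $P'$ nonzeros, each equal to $\pm1/\sqrt{P'}$. Starting from $u_0=\lambda_0-1$ and $v_0=0$, define
$$u_{k+1}=-\sqrt\gamma\,v_k,\qquad v_{k+1}=\operatorname{shrink}\big(\sqrt\gamma(\lambda_0-u_k)-\gamma v_k,\ \lambda_1\big). \tag{2}$$

**Lemma IV.2.** *Assume one of the following:*

- *scenario a;*
- *scenario b with $\bar\lambda=0$ and $\gamma\le1$;*
- *scenario b with $\lambda_0<1$ and $\gamma\le\frac12$.*

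*Then for each fixed $k$, w.h.p. there is a flat $f$ such that*
$$\|x^k-(1-\lambda_0+u_k)x^\natural-v_kf\|=o(1).$$

The vector $f$ holds the spare updates. Recursion (2) is the proximal Jacobi method for the two columns $Ax^\natural$ and $Af$, whose Gram matrix tends to
$$G=\begin{pmatrix}1&\sqrt\gamma\\ \sqrt\gamma&1+\gamma\end{pmatrix}.$$
The top eigenvalue of $G$ passes 2 at $\gamma=\frac12$. Past that point, shrinkage can still suppress the oscillation if it starts small enough. This leads to our main result.

**Theorem IV.3.** *In scenario a, let*
$$\lambda_c(\alpha)=\frac{3\sqrt\alpha-\sqrt{\alpha+4}}2 .$$
*If $\bar\lambda>\max\{\lambda_c(\alpha),0\}$, GRock converges w.h.p. If $\bar\lambda<\lambda_c(\alpha)$, it diverges w.h.p.*

Note that $\lambda_c(\alpha)>0$ exactly when $\alpha>\frac12$. Suppose $1-\log2<\alpha\le\frac12$ and $\bar\lambda>0$. Then one and the same matrix makes GRock diverge on an open set of $b$ and converge on every very sparse signal.

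When the signal occupies a fixed fraction of the updates, the threshold counts only the spare ones.

**Theorem IV.4.** *In scenario b, if $(1-\sigma)\alpha\le\frac12$ and $0<\bar\lambda<\sigma^{-1/2}$, GRock converges w.h.p. If $(1-\sigma)\alpha>\frac12$, there is $\lambda_*(\alpha,\sigma)>0$ such that it diverges w.h.p. whenever $\bar\lambda<\lambda_*$.*

For small $\bar\lambda>0$, the transition thus occurs at
$$P-s\sim\frac{m}{4\log(n/P)} .$$

### C. No signal

**Theorem IV.5.** *Assume scenario c with $\bar\lambda=0$. If $\alpha<1$, then $\|r^k\|^2\to(1-\alpha+\alpha^2)^k$ in probability for each fixed $k$. If $\alpha>1$, GRock diverges w.h.p.*

The contraction is fastest at $\alpha=\frac12$, where $\rho_P$ already exceeds 2. For $\frac12<\alpha<1$ and $\bar\lambda=0$, GRock reduces an unstructured residual by any fixed factor, yet it diverges on every signal of scenario a. In this range, having a sparse solution makes the method less stable.

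## V. Conclusion

We have located the stability limit of GRock in four Gaussian settings, summarized in Table I. In the sparse settings, the limit is set by feedback between the signal and the spare updates.

TABLE I: thresholds for $\alpha$

| right-hand side | penalty | threshold | behavior below the threshold |
|---|---|---|---|
| worst case | $\lambda>0$ | $1-\log2$ | convergence |
| scenario a | $\bar\lambda\downarrow0$ | $1/2$ | convergence |
| scenario b | $\bar\lambda\downarrow0$ | $1/(2-2\sigma)$ | convergence |
| scenario c | $\bar\lambda=0$ | $1$ | contraction for any fixed number of iterations |

These values are of practical size: the 128-core run on dataset I of [1] has $2P\log(n/P)/m\approx0.69$. That run lies outside our scenarios, however. We have not treated bounded $n/P$, $\sigma\ge1/3$, signals with noise of constant size, or the critical curve in Theorem IV.3.

## Supplementary material

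### A. Proofs for Section III

We drop the iteration index and write $h=A^Tr$ and $\delta=d_S$.

**Proof of Lemma III.1.** The idea is a monotonicity property like that of sparse power methods [11]. Put
$$\epsilon=\frac{\lambda\sqrt P}{\|r\|},\qquad M=A_SA_S^T,\qquad\theta=\frac{r^TMr}{\|r\|^2},\qquad\tilde r=(I-M)r .$$
Since $|d_i-h_i|\le\lambda$, we have $\|h_S\|\ge\|h\|_*-2\lambda\sqrt P$. Hence $\theta\ge Q(r)-4\sqrt{\bar\rho}\,\epsilon$. The next residual $r^+$ satisfies $\|r^+-\tilde r\|\le\sqrt{\bar\rho}\,\epsilon\|r\|$.

Suppose $\theta\ge2$. For $t\ge0$,
$$(t-\theta)(1-t)^2-(\theta-1)^2(t-\theta)=(t-\theta)^2(t+\theta-2)\ge0 .$$
Substitute $M$ for $t$ and evaluate the quadratic form at $r$. This gives $\tilde r^TM\tilde r\ge\theta\|\tilde r\|^2$, so $Q(\tilde r)\ge\theta$. Cauchy–Schwarz gives $\|\tilde r\|\ge(\theta-1)\|r\|$.

The function $Q$ is scale invariant and $2\bar\rho$-Lipschitz on the unit sphere. So there is $C_1=C_1(\bar\rho)$ such that, whenever $Q(r)-C_1\epsilon\ge2$,
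$$Q(r^+)\ge Q(r)-C_1\epsilon,\qquad\|r^+\|\ge(Q(r)-C_1\epsilon-1)\|r\| .$$
Choose $C$ with $(C_1/C)\sum_{j\ge0}(\kappa/2)^{-j}\le\kappa/2-1$. By induction, $Q$ stays at least $\kappa/2+1$ and the residual grows by a factor of at least $\kappa/2$ at every step. ∎

**Proof of Theorem III.2.** If $2<\kappa<\rho_P$, Lemma III.1 applies at $k=0$ on the nonempty open set $\{b:Q(b)>\kappa,\ \|b\|>C\lambda\sqrt P\}$.

For the second claim, $h_i-d_i\in\lambda\,\partial|x_i+d_i|$ gives
$$F(x+\delta)-F(x)=\sum_i\beta_i+\tfrac12\|A\delta\|^2,\qquad\beta_i:=\lambda|x_i+\delta_i|-\lambda|x_i|-h_i\delta_i\le-\delta_i^2 . \tag{3}$$
If $\rho_P<2$, each step therefore decreases $F$ by a fixed multiple of $\|\delta\|^2$.

For $\lambda>0$, such a decrease from any iteration on implies convergence. Indeed, the iterates are bounded and $\|d^k\|_\infty\le\|d^k\|_*\to0$. Every cluster point then has $d=0$ and is a minimizer. ∎

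**Proof of Lemma III.3.** Let $F(x)\le F(\hat x)+\varepsilon^2$. It suffices to show that the step from $x$ decreases $F$ by at least $\frac18\|\delta\|^2$, since the same then holds at every later step.

Put $\Delta=x-\hat x$ and $t=\|x_{T^c}\|_1/\sqrt p$. As in [12], split $T^c$ into groups of size $p$ in decreasing order of $|x_i|$. Let $\Delta_0$ be the part of $\Delta$ on $T$ and the first group, and let $\Delta_1,\Delta_2,\dots$ be its parts on the others. Then $\sum_{j\ge1}\|\Delta_j\|\le t$, and the eigenvalue bounds give $\sum_{j\ge0}\|\Delta_j\|\le\sqrt2\|A\Delta\|+3t$. Expanding $F$ at $\hat x$,
$$\varepsilon^2\ge\tfrac12\|A\Delta\|^2+\tfrac\lambda2\|x_{T^c}\|_1-\varepsilon\big(\sqrt2\|A\Delta\|+3t\big).$$
Since $3\varepsilon/\sqrt p\le\lambda/4$, completing the square yields $\|A\Delta\|\le4\varepsilon$ and $\lambda\|x_{T^c}\|_1\le8\varepsilon^2$.

Consequently $\|(h-\lambda\nu)_J\|\le6\varepsilon$ for small $J$. If $j\le p$ indices outside $T$ have $|h_i|>3\lambda/4$, then $j\le576\varepsilon^2/\lambda^2<p/2$. So there are fewer than $p/2$ such indices in all. Also, at most $128\bar\rho\varepsilon^2/\lambda^2<p/2$ indices outside $T$ have $|x_i|>\lambda/(16\bar\rho)$. These two sets together with $T$ form a small set $J$.

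For $i\notin J$ we have $d_i=-x_i$, so $\beta_i\le-\lambda|\delta_i|/4\le-4\bar\rho\,\delta_i^2$. Moreover,
$$\|A\delta\|^2\le\tfrac76\|A\delta_J\|^2+7\|A\delta_{J^c}\|^2\le\tfrac74\|\delta_J\|^2+7\bar\rho\|\delta_{J^c}\|^2 .$$
Substituting in (3) gives the required decrease. ∎

### B. Gaussian preliminaries

We use four standard facts.

- A 1-Lipschitz function of a $\mathcal N(0,I/m)$ vector deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.
- For a fixed $J$ with $|J|\le m$, the singular values of $A_J$ lie within $\sqrt{|J|/m}+t$ of 1, except with probability $2e^{-mt^2/2}$ [13].
- For $t>1$, $\Pr(\chi^2_m\ge tm)\le e^{-m\psi(t)/2}$, where $\psi(t)=t-1-\log t$.
- The maximum of $M$ independent standard normals, divided by $\sqrt{2\log M}$, tends to 1 in mean.

By (1), $P=o(m)$, and there are $e^{c\alpha m/2+o(m)}$ sets of $(c+o(1))P$ coordinates. A union bound shows that for each fixed $c$, w.h.p.,
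$$\max_{|J|\le cP}\|A_J\|=O(1). \tag{4}$$

We also form $P$ disjoint *cells*, each a union of $\lfloor N/P\rfloor$ blocks. A cell has between $L/2$ and $L$ coordinates, and choosing one coordinate per cell gives an admissible set.

**Proof of Lemma IV.1.** For fixed $\eta>0$, take an $\eta$-net of the unit sphere on each support of size $P$. There are $e^{\alpha m/2+o(m)}$ points in total. The chi-square bound gives $\rho_P\le(\varphi+\eta)/(1-\eta)^2$ w.h.p.

For the lower bound, fix $K$ and let $z$ be a coordinate vector in the first cell, so that $\|Az\|^2\to t_0=1$. We enlarge its support in $K$ stages, each using $\lfloor(P-1)/K\rfloor$ new cells.

Suppose $z$ is a unit vector with $\|Az\|^2\to t_j$, and let $q=Az/\|Az\|$. In each new cell choose the column with the largest inner product with $q$. Let $f$ be the normalized indicator of the chosen coordinates. The components orthogonal to $q$ are independent of this choice, so the Gram matrix of $(Az,Af)$ tends in probability to
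$$\begin{pmatrix}t_j&\sqrt{t_j\alpha/K}\\\sqrt{t_j\alpha/K}&1+\alpha/K\end{pmatrix}.$$
Replace $z$ by the best unit combination of $z$ and $f$. The new limit $t_{j+1}$ is the top eigenvalue, which satisfies
$$(t_{j+1}-t_j)(1-1/t_{j+1})=\alpha/K .$$
Since $1\le t_j\le t_{j+1}\le\varphi$, each increment is at most $\sqrt{\varphi\alpha/K}$. Summing over $j$ expresses $\alpha$ as a Riemann sum of $\psi'(t)=1-1/t$ on $[1,t_K]$. Hence $\psi(t_K)\to\alpha$, that is, $t_K\to\varphi$ as $K\to\infty$. ∎

### C. Nearly greedy selections

In scenario b, put $f_0=x^\natural$. In scenario a, take a $(1/L)$-net of the unit sphere on each permitted support, and let $f_0$ be a net point nearest to $x^\natural$. There are at most $(3eLn/s)^s=e^{o(m)}$ net points. In both scenarios put $y_0=Af_0$, so that $\|b-y_0\|=o(1)$ by (4). In scenario c, put $f_0=0$ and $y_0=b$. Let $T$ be the support of $f_0$.

A *chain* of length $K\ge0$ consists of $f_0$ and flat vectors $f_1,\dots,f_K$, all with disjoint supports. Let $U$ be the union of these supports, and put $y_j=Af_j$ for $j\ge1$. Let $q_j$ be a normalized linear combination of $y_0,\dots,y_{j-1}$, with prescribed coefficients that do not depend on $n$. The chain is *extremal* if
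$$\langle y_j,q_j\rangle\ge\sqrt\gamma-o(1)\qquad(1\le j\le K).$$
Put $\tau=\sqrt{2\log L/m}$, and write $\approx$ for equality up to Euclidean norm $o(1)$.

**Lemma S.1.** *Fix $K$, the coefficients of the $q_j$, and the coefficients of a linear combination $r$ of $y_0,\dots,y_K$. W.h.p., every extremal chain has the following properties.*

1. *$\|y_0\|\to1$. For $j\ge1$, $\|y_j\|^2\to1+\gamma$ and $\langle y_j,y_i\rangle=\sqrt\gamma\langle q_j,y_i\rangle+o(1)$ for $i<j$.*
2. *$A^Tr\approx\sum_{j=0}^K\langle Af_j,r\rangle f_j+z$, where $z$ vanishes on $U$, $\|z\|_\infty\le\tau\|r\|$, and $\|z\|_*\ge\sqrt\alpha\|r\|-o(1)$.*

*Precisely, for each error tolerance there is $\epsilon>0$ such that w.h.p. these conclusions hold, to that tolerance, for all chains with $\langle y_j,q_j\rangle\ge\sqrt\gamma-\epsilon$ for every $j$.*

**Proof.** Fix $\eta>0$, $0<\epsilon<\sqrt\gamma$ and one chain. Given its predecessors, $y_j$ is $\mathcal N(0,I/m)$. Split it into three independent parts: the component along $q_j$, the rest of its projection onto the span of its predecessors, and the orthogonal remainder.

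The inequality $\langle y_j,q_j\rangle\ge\sqrt\gamma-\epsilon$ has conditional probability at most $p_\epsilon=e^{-m(\sqrt\gamma-\epsilon)^2/2}$. The bound drops to $p_\epsilon e^{-m\eta^2/2+o(m)}$ if we also require one of these deviations:

- the first component exceeds $\sqrt\gamma+\eta$;
- the second part has norm greater than $\eta$;
- the norm of the third part differs from 1 by more than $\eta$.

A deviation of $\|y_0\|$ from 1 by more than $\eta$ costs the same extra factor. Without such deviations, property 1 holds with error $O(\eta)$.

Next let $\Pi$ project onto the span of the $f_j$. Then $\Pi A^Tr=\sum_j\langle Af_j,r\rangle f_j$. The matrix $A\Pi$ determines all the $y_j$. Conditionally on it, $(I-\Pi)A^Tr$ has the law of $\|r\|(I-\Pi)\xi$ with $\xi\sim\mathcal N(0,I_n/m)$. Define
$$\omega(\xi)^2=\|\xi_U\|^2+\sum_{i\notin U}(|\xi_i|-\tau)_+^2 .$$
A standard normal $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$, so $\mathbb E\,\omega^2\le(|U|+P)/m\to0$. Taking the largest entry in each cell gives $\mathbb E\|\xi\|_*\ge\sqrt\alpha-o(1)$. Both $\omega$ and $\|\cdot\|_*$ are 1-Lipschitz. Hence $\omega\le\eta$ and $\|\xi\|_*\ge\sqrt\alpha-\eta$, except with conditional probability $e^{-m\eta^2/2+o(m)}$. Clip $\xi_{U^c}$ to $[-\tau,\tau]$ and multiply by $\|r\|$. The resulting $z$ gives property 2 with error $O(\eta)$.

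There are at most $e^{K\gamma m/2+o(m)}$ chains. So the expected number that satisfy all $K$ inequalities and show some deviation is at most
$$\exp\!\big(m(K\sqrt\gamma\,\epsilon-\eta^2/2)+o(m)\big).$$
This tends to zero for small $\epsilon$. ∎

For given $(\alpha,\sigma,\bar\lambda)$ we use countably many such events. By diagonalization, there are events of probability tending to 1 on which each of them holds for all large $n$. From now on we argue deterministically along an arbitrary sequence of instances from these events. This gives the uniformity claimed in Section II.

A flat vector *fits* if all but $o(P)$ of its support lies in an admissible set containing $T$.

**Lemma S.2.** *Let $k$ be fixed. Suppose $x^k\approx\sum_{j=0}^Kc_jf_j$, where the $c_j$ are prescribed constants, the chain is extremal, and its flat vectors fit. Put $r=y_0-\sum_jc_jAf_j$, $R=\lim\|r\|$ and $g_j=\lim\langle Af_j,r\rangle$. Define*
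$$e_0=\operatorname{shrink}(c_0+g_0,\lambda_0)-c_0,\qquad e_j=\operatorname{shrink}(c_j+g_j,\lambda_1)-c_j\quad(j\ge1),$$
*and $\zeta=(\sqrt\gamma R-\lambda_1)_+$. Assume*
$$\sigma\zeta=0\quad\text{or}\quad(1-\sigma)e_0^2>\sigma\zeta^2. \tag{5}$$

*(i) If $K=1$ and $|e_1|>\zeta$, then $x^{k+1}-x^k\approx e_0f_0+e_1f_1$.*

*(ii) If $|e_j|<\zeta$ for all $1\le j\le K$, then $x^{k+1}-x^k\approx e_0f_0+\zeta f_{K+1}$ for a flat $f_{K+1}$. When $\zeta>0$, this vector fits and extends the extremal chain with $q_{K+1}=r/\|r\|$.*

**Proof.** The iterate $x^k$ has at most $kP$ nonzeros, so (4) gives $r^k\approx r$ and $\|A^T(r^k-r)\|_*\to0$. Take $z$ from Lemma S.1 and put
$$t=\zeta/\sqrt{P'},\qquad w_i=\operatorname{sign}(z_i)\min\{(|z_i|-\lambda)_+,\,t\},\qquad\bar d=\sum_je_jf_j+w .$$
Shrinkage is 1-Lipschitz, and it acts on a multiple of a flat vector by shrinking the coefficient. The same is true for $f_0$ in scenario b. When $\sigma=0$, shrinkage on $T$ changes a vector by at most $\lambda\sqrt s=o(1)$. Finally, $\sqrt{P'}(\tau\|r\|-\lambda)_+\to\zeta$. Together these facts give $\|d^k-\bar d\|_*\to0$.

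Since $P\tau^2\to\alpha$, property 2 provides an admissible $S'$ with
$$\sum_{i\in S'}(\tau\|r\|-|z_i|)^2\to0,\qquad\text{and hence}\qquad\sum_{i\in S'}(t^2-w_i^2)\to0. \tag{6}$$

For admissible $S$, define
$$\mathcal D(S)=\sum_{i\notin S}(\bar d_i^2-t^2)_++\sum_{i\in S}(t^2-\bar d_i^2)_+ .$$
The sum $\|\bar d_S\|^2+\mathcal D(S)$ does not depend on $S$. Thus $S_k$ minimizes $\mathcal D$ up to $o(1)$.

We claim that the minimum is $o(1)$. In case (i), use an admissible set containing $T$ and all but $o(P)$ of the support of $f_1$. In case (ii), use $T$ together with $P-|T|$ elements of $S'$ from other blocks, and apply (6). In both cases (5) shows that $T$ contributes $o(1)$. Therefore $\mathcal D(S_k)\to0$.

If $\zeta=0$, this says $\bar d_{S_k}\approx\bar d$, which is the assertion. Suppose $\zeta>0$. Then $|T\setminus S_k|=o(P)$, trivially if $\sigma=0$ and by the strict inequality in (5) otherwise. Hence
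$$\|\bar d_{T\setminus S_k}\|^2\le\mathcal D(S_k)+t^2|T\setminus S_k|\to0 .$$

In case (i), $|e_1|>\zeta$ forces $S_k$ to contain all but $o(P)$ of the support of $f_1$. Only $o(P)$ other coordinates are selected, each with $|\bar d_i|\le t$. This proves (i).

In case (ii), $S_k$ contains only $o(P)$ coordinates from the supports of $f_1,\dots,f_K$. So $S_k\setminus U$ has $P'+o(P)$ elements, and $\sum(t-|w_i|)^2\to0$ over them. Add or remove $o(P)$ coordinates outside $U$ to obtain exactly $P'$. Let $f_{K+1}$ be flat on this set, with signs agreeing with $z$.

Then $w_{S_k}\approx\zeta f_{K+1}$. The vector fits, because the $o(P)$ missing elements of $T$ can be swapped into $S_k$. On all but $o(P)$ of its support we have $w_i\ne0$, and so $|z_i|\ge|w_i|+\lambda$. Consequently
$$\langle Af_{K+1},r\rangle=\langle f_{K+1},z\rangle+o(1)\ge\zeta+\lambda_1-o(1)=\sqrt\gamma R-o(1).\qquad∎$$

### D. Proofs for sparse signals

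**Proof of Lemma IV.2.** We first examine (2). In each listed case, $\sqrt\gamma\lambda_0\le\lambda_1/2$. Put $X_k=u_k+\sqrt\gamma v_k$ and $V_k=|v_k|$, so that
$$v_{k+1}=\operatorname{shrink}(\sqrt\gamma(\lambda_0-X_k),\lambda_1).$$
By induction, $u_k$ and $v_k$ are both nonpositive for even $k$ and both nonnegative for odd $k$. Hence $|X_k|\ge\sqrt\gamma V_k$, and
$$V_0=0,\quad V_1=(\sqrt\gamma-\lambda_1)_+,\quad V_{k+1}\le\big(\gamma(V_k+V_{k-1})-\lambda_1/2\big)_+\quad(k\ge1). \tag{7}$$

If $\lambda_0>0$, then $\gamma\le\frac12$ and so $V_k\le V_1$. Either $V_1=0$, or $\lambda_1<\sqrt\gamma$ and hence $\lambda_0<\frac12$. In both situations $\sqrt\gamma V_k+\lambda_0<1$. Thus in every listed case,
$$\operatorname{shrink}(1-\sqrt\gamma v_k,\lambda_0)=1-\sqrt\gamma v_k-\lambda_0. \tag{8}$$

We now show by induction that $x^k\approx(1-\lambda_0+u_k)f_0+v_kf_1$, where $f_1$ fits and is extremal for $q_1=y_0/\|y_0\|$. When $v_k=0$, we discard $f_1$ and use the chain of length zero. The claim holds at $k=0$.

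Property 1 of Lemma S.1 gives
$$g_0=\lambda_0-X_k,\qquad g_1=\sqrt\gamma g_0-v_k,\qquad R^2=g_0^2+v_k^2 .$$
By (2) and (8), $e_0=u_{k+1}-u_k=-X_k$ and $e_1=v_{k+1}-v_k$. Since $\sqrt\gamma\lambda_0\le\lambda_1$,
$$\zeta^2\le\gamma(X_k^2+v_k^2)\le(1+\gamma)e_0^2 .$$
In scenario b we have $\sigma(1+\gamma)\le2\sigma<1-\sigma$. So (5) holds in all cases.

If $v_k=0$, then $r=g_0y_0$ and $\zeta=|v_{k+1}|$. Apply Lemma S.2(ii), and multiply the new flat vector by $\operatorname{sign}(g_0)$ when $\zeta>0$.

If $v_k\ne0$, then $|e_1|=V_k+V_{k+1}$. This is positive and at least $V_k+\sqrt\gamma|g_0|-\lambda_1$. Moreover,
$$(V_k+\sqrt\gamma|g_0|)^2-\gamma R^2=(1-\gamma)V_k^2+2\sqrt\gamma|g_0|V_k>0 .$$
The last inequality is clear for $\gamma<1$. For $\gamma\ge1$ we have $\lambda_0=0$, and it follows from $|g_0|\ge\sqrt\gamma V_k$. Therefore $|e_1|>\zeta$, and Lemma S.2(i) completes the induction. ∎

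**Proof of Theorems IV.3 and IV.4.**

*Step 1: solving the recursion.* When $\lambda_0=0$, (2) gives
$$V_{k+1}=(\gamma V_k+\gamma V_{k-1}-\lambda_1)_+\qquad(k\ge1).$$
Let $\mu=(\gamma+\sqrt{\gamma^2+4\gamma})/2$. Then $\mu^2=\gamma\mu+\gamma$ and $\gamma/\mu<1$, and $\mu>1$ exactly when $\gamma>\frac12$. The quantity $D_k=V_k+(\gamma/\mu)V_{k-1}$ satisfies
$$D_1=(\sqrt\gamma-\lambda_1)_+,\qquad D_{k+1}=\max\{\mu D_k-\lambda_1,\ (\gamma/\mu)V_k\}.$$
A direct calculation gives $\sqrt\gamma(1-1/\mu)=\lambda_c(\gamma)$.

Suppose $\lambda_1>\max\{\lambda_c(\gamma),0\}$. Either $D_1=0$, so that all $V_k$ vanish, or $(\mu-1)D_1<\lambda_1$. In the latter case, induction gives
$$D_{k+1}\le\max\{\mu-\lambda_1/D_1,\ \gamma/\mu\}\,D_k ,$$
and the factor is less than 1. Thus $V_k\to0$. Since $\lambda_1>0$, the pair $(u_k,v_k)$ equals $(0,0)$ after finitely many steps. By (7), the same is true in scenario b when $\gamma\le\frac12$ and $0<\lambda_0<1$.

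Suppose instead that $\lambda_0=0$ and $\lambda_1<\lambda_c(\gamma)$. Then $\mu>1$ and $D_1>\lambda_1/(\mu-1)$. The first term always attains the maximum, and $D_k\to\infty$. The recursion for $V_k$ is then affine, with characteristic roots $\mu$ and $-\gamma/\mu$. Hence $V_k\to\infty$ and $V_k/V_{k-1}\to\mu$.

*Step 2: convergence.* In the convergent cases of both theorems, Step 1 and Lemma IV.2 give a fixed $k$ with $x^k\approx\hat x:=(1-\lambda_0)f_0$. Both vectors have $O(P)$ nonzeros, so $F(x^k)-F(\hat x)\to0$.

We apply Lemma III.3 with $p=\lfloor P/(50\alpha)\rfloor$ and $\bar\rho=\varphi+1$. Since $\bar\lambda>0$, its tolerance $\varepsilon$ is bounded away from zero. Over all possible $T$ there are $e^{m/100+o(m)}$ maximal small sets. The singular value bound with $t=1/5$ therefore gives the eigenvalue hypothesis w.h.p.

Lemma S.1 with $K=0$ gives $A^Ty_0\approx f_0+z$. Put $\nu=\operatorname{sign}(f_0)+\lambda_0z/\lambda$. Off $T$,
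$$|\nu_i|\le\sqrt{\alpha\sigma}+o(1)\le\tfrac12 ,$$
because $\alpha\sigma=\gamma\sigma/(1-\sigma)<\frac14$. Also $b-A\hat x\approx\lambda_0y_0$ and $\lambda_0f_0\approx\lambda\operatorname{sign}(f_0)$. By (4), $A^T(b-A\hat x)-\lambda\nu$ has norm $o(1)$ uniformly over small sets. All hypotheses hold, so GRock converges.

*Step 3: divergence.* Consider scenario a with $\bar\lambda<\lambda_c(\alpha)$, or scenario b with $\bar\lambda=0$ and $\frac12<\gamma\le1$. Put $a_k=(u_k,v_k)^T$. Since $f_1$ fits, Lemma S.1 gives, for fixed $k\ge1$,
$$\lim_n\|r^k\|^2=a_k^TGa_k,\qquad\liminf_nQ(r^k)\ge\frac{g_0^2+g_1^2}{R^2}=\frac{\|Ga_k\|^2}{a_k^TGa_k}.$$
By Step 1, $\|a_k\|\to\infty$ and $u_k/v_k\to\sqrt\gamma/\mu$. The vector $(\sqrt\gamma,\mu)^T$ is an eigenvector of $G$ with eigenvalue $1+\mu>2$. Fix $\kappa\in(2,1+\mu)$. For a sufficiently large fixed $k$, Lemma III.1 applies w.h.p.

In scenario b at $\bar\lambda=0$, this argument uses Lemma S.2(ii) once, with $\zeta>0$, and Lemma S.2(i) afterwards. Every comparison, including (5), is strict. The quantities in Lemma S.2 are continuous in $\bar\lambda$ and the $c_j$. So for small $\bar\lambda>0$ the same cases apply during the first $k$ steps. We still have $(g_0^2+g_1^2)/R^2>\kappa$ and $R>C\bar\lambda$, and GRock diverges.

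It remains to treat scenario b with $\gamma>1$. At $k=0$, take $T$ together with $P'$ elements of the set $S'$ in (6) from other blocks. This shows $Q(b)\ge1+\gamma-o(1)$. Lemma III.1 then applies directly for small $\bar\lambda$. ∎

### E. Proof of Theorem IV.5

Here $\gamma=\alpha$ and $\zeta=\sqrt\alpha R$, and $e_j=g_j$ for $j\ge1$.

Let $\alpha<1$ and $R_k=(1-\alpha+\alpha^2)^{k/2}$. We claim that
$$x^k\approx\sum_{j=1}^k\sqrt\alpha R_{j-1}f_j,\qquad\|r^k\|\to R_k ,$$
where each $f_j$ was created by Lemma S.2(ii) at iteration $j-1$. This is clear for $k=0$. Assume it up to $k$.

Property 1 of Lemma S.1 gives $\langle y_j,r^j\rangle\to-\alpha^{3/2}R_{j-1}$. Each later step multiplies this limit by $1-\alpha$, since $\langle y_{i+1},y_j\rangle=\sqrt\alpha\langle r^i,y_j\rangle/R_i+o(1)$ for $i\ge j$. At iteration $k$, therefore,
$$|g_j|=\sqrt\alpha R_{j-1}\,\alpha(1-\alpha)^{k-j}<\sqrt\alpha R_k ,$$
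because $\alpha$ and $1-\alpha$ are both less than $\sqrt{1-\alpha+\alpha^2}$. Lemma S.2(ii) applies again, and
$$\|r^{k+1}\|^2\to R_k^2\big(1-2\alpha+\alpha(1+\alpha)\big)=R_{k+1}^2 .$$

Now let $\alpha>1$. The first step gives $x^1\approx\sqrt\alpha f_1$ and $g_1=-\alpha^{3/2}$. Whenever $x^k\approx c_1f_1$,
$$g_1=\sqrt\alpha-(1+\alpha)c_1,\qquad R^2=\frac{1+g_1^2}{1+\alpha}.$$
Thus $|e_1|>\zeta$ is equivalent to $g_1^2>\alpha$, which holds at $k=1$. Lemma S.2(i) replaces $g_1$ by $-\alpha g_1$, so the inequality persists. As $k$ grows, $R\to\infty$, and the lower bound $g_1^2/R^2$ for $\liminf_nQ(r^k)$ tends to $1+\alpha>2$. Lemma III.1, applied at a sufficiently large fixed $k$, gives divergence. ∎
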